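\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\mats}{MaTS\xspace}
\newcommand{\himats}{HiMaTS\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\TS}{\mathrm{TS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimum-Degree Polynomial Trust Scores for Optimal Robust Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
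\maketitle

\begin{abstract}
Optimal robust mean estimators sort, threshold or solve optimization problems, whereas computation on secret-shared or encrypted data natively offers addition and multiplication. We ask whether a single quotient of polynomials can be an optimal robust estimator, and what degree it needs. We prove that the minimum degree of a rational rule tolerating $b$ Byzantine inputs out of $n$ is exactly $2b+1$, for every $n>2b$ and in every dimension. Two explicit rules, \mats and \himats, attain this degree. Both average the inputs with polynomial trust scores, and neither uses trusted data or a bound on the inputs or their variance. \mats has a circuit of polynomial size, and its robustness coefficient is within a factor of $9$ of the optimum over all rules. \himats attains the minimax sub-Gaussian rate for heavy-tailed, adversarially corrupted vectors, although its direct evaluation is exponential in $b$. The lower bound holds even for signed scores and for inputs confined to an arbitrarily small ball.
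\end{abstract}

\section{Introduction}
Averaging is the basic step of distributed learning and of federated statistics. Each of $n$ users holds a vector, and a server (federator) wants the mean. One Byzantine user can move a linear average anywhere~\cite{blanchard}, so the average has to be replaced by a robust rule.

The accuracy of robust rules is well understood. The coordinate-wise trimmed mean~\cite{yin} and its relatives are order-optimal when the error is measured against the total variance of the honest inputs~\cite{allouah}. Spectral methods replace the total variance by the largest variance in a single direction~\cite{dkklms,scv,zjs}, and a sum-of-squares method does so optimally up to the breakdown point~\cite{css}. For heavy-tailed samples there are estimators with sub-Gaussian error~\cite{lm19,hopkins}, also under corruption~\cite{lm21}. These methods all select among the data, by order statistics, thresholds or optimization.

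Selection is expensive when the inputs are private. On secret shares and under homomorphic encryption, the native objects are polynomials, and their degree is a resource. For example, with privacy against $t$ servers, secret sharing supports non-interactive products of $D$ secrets exactly when there are more than $Dt$ servers~\cite{biw}. Making robust rules compatible with private aggregation is among the open directions listed in~\cite{kairouz}. Existing systems disclose pairwise distances and select in the clear~\cite{brea,byzsecagg}, or emulate comparisons on encrypted quantized values~\cite{sable}.

Xia, Hofmeister, Egger and Bitar~\cite{xia} take another route. In the trust scores of FLTrust~\cite{fltrust}, they replace the comparison by a \emph{polynomial discriminator}, which they design for its own merits instead of as a close approximation. Their aggregate is a quotient $\sum_i\TS_i\bx_i/\sum_i\TS_i$ of two polynomials. It relies on normalized inputs and on a trusted root dataset, and their analysis bounds the error through that dataset. Their idea leads to a question about estimation itself, which they do not consider:
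\begin{quote}
\emph{Can a quotient of polynomials, with no trusted data, match the best robust mean estimators? What is the least degree of a robust quotient?}
\end{quote}
This is the algebraic core of the compatibility problem in~\cite{kairouz}, although we have not seen it stated in this form.

Among earlier estimators, the closest to ours is the univariate one of Minsker and Ndaoud~\cite{mn}. It weights block means by a negative power of the block standard deviations, and so it is rational for even powers. Its guarantees are probabilistic. In the worst case, such a rule needs more than $b$ blocks, each of more than $b$ inputs, since otherwise the adversary can enter every block or own an entire one. It therefore tolerates only $b<\sqrt n$. One can also insert rational approximations of the absolute value~\cite{newman} into a comparison-based rule, but then the degree grows with the ratio between the range of the inputs and the target accuracy. We know of no earlier rational estimator with the optimal multivariate rate, and of no earlier lower bound on the degree that grows with $b$.

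We answer both questions. Our rules, \mats (matching trust scores) and its high-dimensional version \himats, keep the quotient form of~\cite{xia}. Their discriminator scores a user by the disagreement that remains among the \emph{other} users, measured by a sum over matchings. Deleting disagreeing pairs is the principle of the Boyer--Moore majority vote~\cite{bm}, and weighted sums over matchings are the monomer--dimer partition functions of~\cite{hl}. Averaging over Gaussian directions was used for mean estimation, in a different way, by Catoni and Giulini~\cite{cg}. Our contributions are the rules, their analysis and the matching lower bound.

\section{System Model and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and set vectors in bold. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Empty products equal $1$, and $(-1)!!=1$.

\subsection{Aggregation Model}
User $i\in[n]$ submits $\bx_i\in\R^d$. An aggregation rule is a map $\bnu:(\R^d)^n\to\R^d$. It is \emph{rational of degree at most $D$} if, for each output coordinate, there are real polynomials $P$ and $Q\not\equiv0$ in the $nd$ input coordinates, of total degree at most $D$, such that this coordinate equals $P/Q$ wherever $Q\ne0$. Different coordinates may have different denominators. The least such $D$ is the degree of the rule. In particular, polynomial trust scores of degree $D-1$ give a rule
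\begin{equation}\label{eq:quot}
\bnu=\frac{\sum_{i\in[n]}\TS_i\,\bx_i}{\sum_{i\in[n]}\TS_i}
\end{equation}
of degree at most $D$.

\subsection{Threat Model and Defense Goals}
Throughout, $b\ge1$ and $s\triangleq n-2b\ge1$. An unknown set $\cH\subset[n]$ of $n-b$ users is honest. The other inputs are arbitrary. Let
\begin{align*}
\bmu_\cH&\triangleq\frac1{n-b}\sum_{i\in\cH}\bx_i,\\
\Sigma_\cH&\triangleq\frac1{n-b}\sum_{i\in\cH}(\bx_i-\bmu_\cH)(\bx_i-\bmu_\cH)^T,
\end{align*}
and $\diam_\cH\triangleq\max_{i,j\in\cH}\|\bx_i-\bx_j\|$. Note that $\|\Sigma_\cH\|\le\tr\Sigma_\cH\le\diam_\cH^2$. Deterministic guarantees must hold for all inputs and all sets $\cH$ of size $n-b$ at once.

\subsubsection{Byzantine Resilience}
A rule is \emph{$b$-resilient} if there is a finite $K$, which may depend on $n$, $b$ and $d$, such that
\begin{equation}\label{eq:res}
\|\bnu-\bmu_\cH\|\le K\diam_\cH.
\end{equation}
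Our lower bound assumes only this weak property.

\subsubsection{Optimal Worst-Case Error}
A rule has \emph{robustness coefficient} $\kappa$ if $\|\bnu-\bmu_\cH\|^2\le\kappa\tr\Sigma_\cH$. Every rule has
\begin{equation}\label{eq:kappa}
\kappa\ge b/(n-2b),
\end{equation}
see~\cite{allouah}. Indeed, on $n-b$ zeros and $b$ copies of a unit vector the output must be $0$, and an honest set containing the $b$ copies gives~\eqref{eq:kappa}. The covariance in this example has rank one. Hence~\eqref{eq:kappa} also limits the stronger, \emph{dimension-free} guarantee, in which $\|\Sigma_\cH\|$ replaces $\tr\Sigma_\cH$.

\subsubsection{Optimal Statistical Error}
Suppose that $n$ samples are drawn independently from a distribution with mean $\bmu$ and covariance $\Sigma$, and that an adversary inspects them and replaces at most $f$. At confidence $1-\delta$, the optimal order of the squared error is
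\begin{equation}\label{eq:rate}
\frac{\tr\Sigma}{n}+\frac{f+\log(1/\delta)}{n}\,\|\Sigma\|,
\end{equation}
when $f+\log(1/\delta)$ is at most a small constant times $n$~\cite{lm21}.

\subsection{Preliminaries}
\subsubsection{Matchings}
An $r$-matching on $\cV\subseteq[n]$ is a set of $r$ disjoint pairs from $\cV$, called edges. The set of all such matchings is $\cM_r(\cV)$, and $\cM_r\triangleq\cM_r([n])$. For $M\in\cM_b$, the set of the $s$ unmatched users is $U(M)$. For an edge $e=\{i,j\}$ we put $\bz_e\triangleq\bx_i-\bx_j$. The sign of $\bz_e$ will never matter.

\subsubsection{Concentration}
Theorem~\ref{thm:stat} uses the following standard fact. Let $\bY_1,\dots,\bY_n$ be i.i.d.\ and centered, with covariance $\Sigma$. Let $\psi:\R\to[-\tau,\tau]$ be $1$-Lipschitz with $\psi(0)=0$, and set
\[
S_\psi\triangleq\sup_{\|\bv\|=1}\Big|\sum_{i}\big(\psi(\langle\bv,\bY_i\rangle)-\E\psi(\langle\bv,\bY_i\rangle)\big)\Big|.
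\]
For an absolute constant $c$ and every $k>0$, with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:tal}
S_\psi\le c\big(\sqrt{n\tr\Sigma}+\sqrt{nk\|\Sigma\|}+k\tau\big).
\end{equation}
This combines $\E S_\psi\le4\sqrt{n\tr\Sigma}$, which follows from symmetrization and contraction~\cite{lt}, with Talagrand's inequality in Bousquet's form~\cite[Ch.~12]{blm}.

\section{Main Results}
Both of our rules can be read as the following procedure, which is summed exactly and never sampled:
\begin{enumerate}
\item[A.] \textbf{Weight} each $b$-matching by the product of the squared lengths of its edges.
\item[B.] \textbf{Delete} the $2b$ matched users and average the others.
\item[C.] \textbf{Combine} these averages according to the weights.
\end{enumerate}
The rules differ in how lengths are measured. Table~\ref{tab:cmp} compares them with earlier ones.

\begin{table*}[t]
\caption{Worst-case guarantees for $b$ Byzantine inputs out of $n$. Here $\sigma^2$ is a bound on $\|\Sigma_\cH\|$.}\label{tab:cmp}
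\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
Rule & Bound on $\|\bnu-\bmu_\cH\|^2$ & Non-arithmetic steps & Degree\\\hline
Trimmed mean~\cite{yin,allouah} & $O\big(\frac{bn}{(n-2b)^2}\big)\tr\Sigma_\cH$ & sorting & not rational\\
Filtering~\cite{zjs} & $O\big(\frac{bn}{(n-2b)^2}\big)\sigma^2$ & eigenvectors, thresholds & not rational\\
Sum-of-squares~\cite{css} & $O\big(\frac{b}{n-2b}\big)\sigma^2$ & semidefinite program & not rational\\\hline
\mats & $\frac{9b}{n-2b}\tr\Sigma_\cH$ & none & $2b+1$\\
\himats & $\frac{25}{n-2b}\big(b\|\Sigma_\cH\|+\tr\Sigma_\cH\big)$ & none & $2b+1$\\
\himats with repeated inputs & $\frac{50b}{n-2b}\|\Sigma_\cH\|$ & none & $<2(b+\min\{d,n\})$\\\hline
Any $b$-resilient rational rule & any multiple of $\diam_\cH^2$ & none & $\ge2b+1$
\end{tabular}
\end{table*}

\subsection{\mats}
The first rule treats the coordinates separately. It meets~\eqref{eq:kappa} up to a constant factor for all $b<n/2$.

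\begin{thm}\label{thm:mats}
For all $n\ge2b+1$ and $d\ge1$, \mats has the following properties:
\begin{enumerate}
\item It is continuous and rational of degree $2b+1$;
\item Its error satisfies
\[
\|\bnu-\bmu_\cH\|^2\le\frac{9b}{n-2b}\tr\Sigma_\cH;
\]
\item Its numerators and denominators can be computed with $O(dnb^2)$ additions and multiplications.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:mats}.
\end{proof}

\subsection{\himats}
The second rule gives each user one score for the whole vector. At the same degree, it removes the factor $b$ from the trace term.

\begin{thm}\label{thm:himats}
For all $n\ge2b+1$ and $d\ge1$, \himats has the following properties:
\begin{enumerate}
\item It is continuous and rational of degree $2b+1$. It has the form~\eqref{eq:quot}, with nonnegative polynomial scores of degree $2b$;
\item Its error satisfies
\[
\|\bnu-\bmu_\cH\|^2\le25\,\frac{b\|\Sigma_\cH\|+\tr\Sigma_\cH}{n-2b};
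\]
\item Run with parameter $mb$ on $m=\lceil\min\{d,n\}/b\rceil$ copies of every input, it has degree less than $2(b+\min\{d,n\})$ and the dimension-free error
\[
\|\bnu-\bmu_\cH\|^2\le\frac{50b}{n-2b}\|\Sigma_\cH\|.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:himats}.
\end{proof}

The trace term in item~2 is of the size of the sampling error. As a result, \himats is statistically optimal without repeating any input.

\begin{thm}\label{thm:stat}
There are absolute constants $c_0\in\mathbb{N}$ and $C$ with the following property. Draw $n$ i.i.d.\ samples from any distribution on $\R^d$ with mean $\bmu$ and covariance $\Sigma$, and let an adversary replace at most $f$ of them. Let $\delta\in(0,1/2)$, let $k\ge\ln(3/\delta)$ be an integer, and suppose that $b=f+c_0k<n/2$. With probability at least $1-\delta$, \himats with parameter $b$ satisfies
\[
\|\bnu-\bmu\|^2\le\frac{Cb}{n-2b}\Big(\|\Sigma\|+\frac{\tr\Sigma}{k}\Big).
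\]
In particular, for $k=f+\lceil\ln(3/\delta)\rceil$ and $n\ge3b$, a rational function of degree $O(f+\log(1/\delta))$ attains the rate~\eqref{eq:rate}.
\end{thm}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

\subsection{Optimality of the Degree}
The converse assumes no symmetry, no equivariance and no sign condition on the scores. The coefficients are arbitrary, so they may depend on a fixed reference vector held by the federator.

\begin{thm}\label{thm:lower}
Let $\Omega\subset\R^d$ be any open ball. If a rational rule satisfies~\eqref{eq:res} for all inputs in $\Omega^n$, then its degree is at least $2b+1$. Consequently, for all $n\ge2b+1$ and $d\ge1$, the minimum degree of a $b$-resilient rational rule is exactly $2b+1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{\mats}\label{sec:mats}
We describe the rule for scalar inputs $x_1,\dots,x_n$. For vectors, it is applied to each coordinate.

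\subsection{Trust Scores}
Give a matching $M$ the weight $W(M)\triangleq\prod_{\{i,j\}\in M}(x_i-x_j)^2$. The score of user $i$ is the total weight of the $b$-matchings that avoid $i$:
\begin{equation}\label{eq:ts}
\TS_i\triangleq\sum_{M\in\cM_b([n]\setminus\{i\})}W(M).
\end{equation}
This score does not depend on the input of user $i$. If that input is a gross outlier, the other users include at most $b-1$ Byzantine ones. Every matching in~\eqref{eq:ts} then contains an edge between two honest users, and this short edge holds the score down.

For $b=1$, the score is proportional to the variance of the other inputs. On the inputs $(-1,1,L)$, for instance, the scores are $(L-1)^2$, $(L+1)^2$ and $4$. The output is $4L/(L^2+3)$, which never exceeds $2/\sqrt3$ in absolute value.

\subsection{Aggregation}\label{sec:agg}
Let $Z\triangleq\sum_{M\in\cM_b}W(M)$. Then $\sum_i\TS_i=sZ$, and~\eqref{eq:quot} becomes
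\begin{equation}\label{eq:mix}
\nu=\sum_{M\in\cM_b}\frac{W(M)}{Z}\cdot\frac1s\sum_{i\in U(M)}x_i.
\end{equation}

The denominator vanishes only if more than $n-b$ inputs coincide. To see this, order the users so that equal inputs are adjacent, and pair position $k$ with position $k+n-b$ for $k\in[b]$. If no value occurs more than $n-b$ times, this matching has positive weight. When $Z=0$, we define $\nu$ to be the value that occurs more than $n-b$ times. This turns out to be the continuous extension of the quotient.

\subsection{Evaluation}\label{sec:eval}
The matchings need not be enumerated. Let $a_{p,q}$ be the coefficient of $\alpha^p\beta^q$ in $\prod_{i}(1+\alpha x_i^2+\beta x_i)$. Then
\begin{equation}\label{eq:closed}
\nu=\frac{\sum_{k=0}^b(-2)^k(2k+1)!!\,(n-b-k-1)!\;a_{b-k,2k+1}}{\sum_{k=0}^b(-2)^k(2k-1)!!\,(n-b-k)!\;a_{b-k,2k}}.
\end{equation}

To verify~\eqref{eq:closed}, expand each edge as $x_i^2+x_j^2-2x_ix_j$. Taking the cross term on $k$ edges gives a monomial with $b-k$ squared and $2k$ linear variables, and a factor $(-2)^k$. For a given monomial, the linear variables can be paired in $(2k-1)!!$ ways. The squared variables can be given partners among the $n-b-k$ absent ones in $(n-b-k)!/s!$ ways. This computes $Z$. A monomial of $\sum_i\TS_ix_i$ has $2k+1$ linear variables, any one of which can be the factor $x_i$, and there are $(n-b-k-1)!/(s-1)!$ choices of partners. Dividing by $sZ$ gives~\eqref{eq:closed}.

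\section{\himats}\label{sec:himats}
\subsection{Trust Scores and Aggregation}
Let $G$ be a $4\times d$ matrix with independent standard Gaussian entries. \himats uses~\eqref{eq:quot} and~\eqref{eq:ts} with the weights
\begin{equation}\label{eq:W}
W(M)\triangleq\E\,\Phi_M(G),\qquad\Phi_M(G)\triangleq\prod_{e\in M}\|G\bz_e\|^2.
\end{equation}
The rule is deterministic. By Wick's formula, $W(M)$ is a polynomial with integer coefficients in the inner products $\langle\bz_e,\bz_{e'}\rangle$, and it is homogeneous of degree $2b$ in the inputs. For two edges,
\[
W(\{e,e'\})=16\|\bz_e\|^2\|\bz_{e'}\|^2+8\langle\bz_e,\bz_{e'}\rangle^2.
\]
We have $W(M)>0$ exactly when no $\bz_e$ is zero. Section~\ref{sec:agg} therefore applies to vectors as well, including the convention for $Z=0$. Direct evaluation from the Gram matrix of the inputs takes $O(n^2d)+n^{O(b)}$ operations.

\subsection{Choice of the Discriminator}
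All edges in~\eqref{eq:W} are measured with the same matrix $G$. Edges that point in a common direction therefore reinforce each other, as the second term of the two-edge formula shows. This is useful because Byzantine users do the most harm when they push in a common direction, each by a moderate amount. The number of rows matters only in Lemma~\ref{lem:gauss}. Its proof works for any fixed number of at least three rows, and four give the simplest constants.

\section{Conclusion}
Tolerating $b$ Byzantine inputs with a rational rule costs degree exactly $2b+1$. At this degree, polynomial trust scores reach the optimal breakdown point, the optimal order of the robustness coefficient, and the minimax rate for heavy-tailed corrupted vectors.

The results have three limits. First, we do not know a circuit of polynomial size for \himats, or the least degree that gives the dimension-free guarantee. Second, the lower bound concerns functions of the real inputs themselves. It does not cover coarsely quantized inputs, or users who submit nonlinear encodings such as bit decompositions. Third, we provide aggregation rules and not a protocol. An implementation over a finite field must still prevent wrap-around and decide how many digits of the quotient to disclose.

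\appendices

\section{Proof of Theorem~\ref{thm:mats}}\label{app:mats}
We analyze both rules together. Let $G$ be a random matrix with $d$ columns and finite moments, and define $\Phi_M$ and $W(M)$ by~\eqref{eq:W} for matchings of every size. The scalar rule is the case $d=1$, $G=1$. The first lemma says that no user is left unmatched too often.

\begin{lem}\label{lem:free}
Fix $G$. Let $r\ge0$, $|\cV|=2r+s$ and $i\in\cV$. Then
\[
\sum_{N\in\cM_r(\cV\setminus\{i\})}\Phi_N\le\frac{2s}{r+2s}\sum_{N\in\cM_r(\cV)}\Phi_N.
\]
\end{lem}
\begin{proof}
Let $Z_0$ and $Z_1$ be the sums of $\Phi_N$ over the $N\in\cM_r(\cV)$ in which $i$ is unmatched and matched, respectively. Take $N$ with $i$ unmatched, and an edge $\{k,l\}\in N$. Let $N_k$ and $N_l$ arise from $N$ by replacing this edge with $\{i,k\}$ and with $\{i,l\}$. Since
\[
\|G(\bx_k-\bx_l)\|^2\le2\|G(\bx_i-\bx_k)\|^2+2\|G(\bx_i-\bx_l)\|^2,
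\]
we have $\Phi_N\le2\Phi_{N_k}+2\Phi_{N_l}$. Sum over $N$ and its $r$ edges. A matching that covers $i$ occurs on the right exactly $s$ times, once for each of its unmatched users. Hence $rZ_0\le2sZ_1$, which is the claim.
\end{proof}

\begin{lem}\label{lem:main}
Fix the inputs and $\cH$, and assume $Z>0$. Suppose that for all $N\in\cM_{b-1}$, $M\in\cM_b$ and unit vectors $\bv$,
\begin{align}
\E\big[\Phi_N\tr(G\Sigma_\cH G^T)\big]&\le A\,W(N),\label{eq:A}\\
\sum_{e\in M}\langle\bv,\bz_e\rangle^2\,W(M\setminus\{e\})&\le B\,W(M),\label{eq:B}
\end{align}
where $A,B\ge0$. Then
\[
\|\bnu-\bmu_\cH\|\le\sqrt{b\|\Sigma_\cH\|/s}+2\sqrt{AB/s}.
\]
\end{lem}
\begin{proof}
The weights are translation invariant, so we may assume $\bmu_\cH=0$. Fix a unit vector $\bv$ and put $t_i\triangleq\langle\bv,\bx_i\rangle$. For any $\cS\subset\cH$ of size $s$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sub}
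\Big|\sum_{i\in\cS}t_i\Big|=\Big|\sum_{i\in\cH}\Big(1_{\cS}(i)-\frac{s}{n-b}\Big)t_i\Big|\le\sqrt{sb\|\Sigma_\cH\|}.
\end{equation}

\emph{Step 1: One matching.}
For $M\in\cM_b$, let $J(M)\triangleq U(M)\setminus\cH$, and let $E(M)$ be the set of edges of $M$ that lie inside $\cH$. Each of the other $b-|E(M)|$ edges contains one of the $b-|J(M)|$ matched Byzantine users. Thus $|E(M)|\ge|J(M)|$. Define
\[
\gamma_{j,e}\triangleq\min_{i\in e}|t_j-t_i|,\qquad
\Lambda(M)\triangleq\sum_{j\in J(M)}\sum_{e\in E(M)}\gamma_{j,e}^2.
\]
We claim that
\begin{equation}\label{eq:one}
\Big|\sum_{i\in U(M)}t_i\Big|\le\sqrt{sb\|\Sigma_\cH\|}+\sqrt{\Lambda(M)}.
\end{equation}
If $J(M)$ is empty, this is~\eqref{eq:sub}. Otherwise, averaging over all injections shows that some injection $\pi:J(M)\to E(M)$ has $\sum_j\gamma_{j,\pi(j)}^2\le\Lambda(M)/|E(M)|$. By Cauchy--Schwarz, $\sum_j\gamma_{j,\pi(j)}\le\sqrt{\Lambda(M)}$. Replace each $j\in J(M)$ by the endpoint of $\pi(j)$ that attains $\gamma_{j,\pi(j)}$. This turns $U(M)$ into a set of $s$ distinct honest users and changes the sum by at most $\sqrt{\Lambda(M)}$. Now~\eqref{eq:sub} gives~\eqref{eq:one}.

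\emph{Step 2: Exchanging an edge.}
Fix $G$. For $j\in J(M)$, $e=\{i,k\}\in E(M)$ and $N=M\setminus\{e\}$, the bound $\|G\bz_e\|^2\le2\|G\bx_i\|^2+2\|G\bx_k\|^2$ yields
\begin{align*}
\Phi_M\gamma_{j,e}^2\le{}&2\Phi_N\|G\bx_i\|^2(t_j-t_k)^2\\
&+2\Phi_N\|G\bx_k\|^2(t_j-t_i)^2.
\end{align*}
The matching $N$ avoids $i$, $j$ and $k$, and $(N,e)$ determines $M$. Write $\cV_{jk}\triangleq[n]\setminus\{j,k\}$. Summing over $M$, $j$ and $e$ gives
\[
\sum_{M\in\cM_b}\Phi_M\Lambda(M)\le2\sum_{j\notin\cH}\sum_{k\in\cH}(t_j-t_k)^2\,T_{jk},
\]
where
\[
T_{jk}\triangleq\sum_{i\in\cH\setminus\{k\}}\|G\bx_i\|^2\sum_{N\in\cM_{b-1}(\cV_{jk}\setminus\{i\})}\Phi_N.
\]
As $|\cV_{jk}|=2(b-1)+s$, Lemma~\ref{lem:free} applies with $r=b-1$. Moreover, $\sum_{i\in\cH}\|G\bx_i\|^2=(n-b)\tr(G\Sigma_\cH G^T)$ and $n-b=b+s\le b-1+2s$. Therefore
\[
T_{jk}\le2s\tr(G\Sigma_\cH G^T)\sum_{N\in\cM_{b-1}(\cV_{jk})}\Phi_N.
\]
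The quantity $\Lambda(M)$ does not depend on $G$. Taking expectations and using~\eqref{eq:A},
\begin{align*}
&\sum_{M\in\cM_b}W(M)\Lambda(M)\\
&\quad\le4sA\sum_{j\notin\cH}\sum_{k\in\cH}\ \sum_{N\in\cM_{b-1}(\cV_{jk})}(t_j-t_k)^2\,W(N)\\
&\quad\le4sA\sum_{M'\in\cM_b}\sum_{e'\in M'}\langle\bv,\bz_{e'}\rangle^2\,W(M'\setminus\{e'\})\\
&\quad\le4sABZ.
\end{align*}
The second inequality uses the injective map $(j,k,N)\mapsto(M',e')$ given by $e'=\{j,k\}$ and $M'=N\cup\{e'\}$. The third is~\eqref{eq:B}.

\emph{Step 3: Averaging.}
By~\eqref{eq:mix}, \eqref{eq:one} and Jensen's inequality,
\[
|\langle\bv,\bnu\rangle|\le\frac1s\Big(\sqrt{sb\|\Sigma_\cH\|}+\sqrt{4sAB}\Big).
\]
Taking the supremum over $\bv$ proves the lemma.
\end{proof}

For both of our rules, the conclusion of Lemma~\ref{lem:main} also holds when $Z=0$. The output is then a value held by at least $s$ honest users, and~\eqref{eq:sub} applies.

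\begin{proof}[Proof of Theorem~\ref{thm:mats}]
Consider one coordinate, with honest variance $\sigma^2$. For $G=1$, conditions~\eqref{eq:A} and~\eqref{eq:B} hold with equality for $A=\sigma^2$ and $B=b$. The error in this coordinate is thus at most $3\sigma\sqrt{b/s}$. Squaring and summing over the coordinates gives item~2.

By~\eqref{eq:ts} the degree is at most $2b+1$, and by Appendix~\ref{app:lower} it is no smaller. Continuity is clear where $Z>0$. At a point with $Z=0$, choose $\cH$ among the users who share the common value. As the inputs approach this point, $\Sigma_\cH\to0$, so the error bound forces the output to converge to that value. This proves item~1.

For item~3, multiply the $n$ factors $1+\alpha x_i^2+\beta x_i$ one at a time, keeping only the coefficients with $p\le b$ and $q\le2b+1$. Each factor costs $O(b^2)$ operations. Then use~\eqref{eq:closed}.
\end{proof}

\section{Proof of Theorem~\ref{thm:himats}}\label{app:himats}
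For Gaussian $G$, condition~\eqref{eq:B} holds with $B=1$ in place of $B=b$. In exchange, $A$ gains a term of order $b$, but this term involves only the spectral norm.

\begin{lem}\label{lem:gauss}
Let $G$ be a $4\times d$ standard Gaussian matrix and let $M$ be an $r$-matching. For every positive semidefinite $\Sigma$ and every unit vector $\bv$,
\begin{align}
\E\big[\Phi_M\tr(G\Sigma G^T)\big]&\le(4\tr\Sigma+2r\|\Sigma\|)\,W(M),\label{eq:g1}\\
\sum_{e\in M}\langle\bv,\bz_e\rangle^2\,W(M\setminus\{e\})&\le W(M).\label{eq:g2}
\end{align}
\end{lem}
\begin{proof}
If some $\bz_e$ is zero, all four expressions vanish. So assume that $\Phi\triangleq\Phi_M$ is positive almost surely, and write $W\triangleq W(M)$.

The vector $\by\triangleq G\bv$ is standard Gaussian in $\R^4$ and independent of $G'\triangleq G(I-\bv\bv^T)$. Let $\nabla$ and $\Delta$ be the gradient and the Laplacian in $\by$, with $G'$ held fixed. With $t_e\triangleq\langle\bv,\bz_e\rangle$, the factors of $\Phi$ are $q_e=\|t_e\by+G'\bz_e\|^2$. They satisfy $\Delta q_e=8t_e^2$ and $\|\nabla q_e\|^2=4t_e^2q_e$, so $\Delta\log q_e=4t_e^2/q_e$. Summing over $e$ shows that, almost surely,
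\begin{equation}\label{eq:lap}
\Delta\Phi=\frac{\|\nabla\Phi\|^2}{\Phi}+4\sum_{e\in M}t_e^2\,\Phi_{M\setminus\{e\}}.
\end{equation}
In particular, $\Delta\Phi\ge0$. Also, $\|\nabla\Phi\|^2/\Phi$ agrees almost surely with a polynomial, so it is integrable. Gaussian integration by parts, applied twice to the polynomial $\Phi$, gives
\begin{equation}\label{eq:ibp}
\eta_{\bv}\triangleq\E\Delta\Phi=\E\langle\by,\nabla\Phi\rangle=\E\big[(\|\by\|^2-4)\Phi\big]\ge0.
\end{equation}

Let $\bv_1,\dots,\bv_d$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_d$. The polynomial $\Phi$ is homogeneous of degree $2r$ in $(G\bv_1,\dots,G\bv_d)$. Euler's identity and~\eqref{eq:ibp} thus give $\sum_l\eta_{\bv_l}=2rW$. Since all $\eta_{\bv_l}$ are nonnegative,
\begin{align*}
\E\big[\Phi\tr(G\Sigma G^T)\big]&=\sum_l\lambda_l\,(4W+\eta_{\bv_l})\\
&\le4W\tr\Sigma+2rW\|\Sigma\|,
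\end{align*}
which is~\eqref{eq:g1}.

Next, by~\eqref{eq:ibp},
\[
0\le\E\frac{\|\nabla\Phi-\Phi\by\|^2}{\Phi}=\E\frac{\|\nabla\Phi\|^2}{\Phi}-2\eta_{\bv}+(4W+\eta_{\bv}).
\]
Taking expectations in~\eqref{eq:lap} now yields
\[
4\sum_{e\in M}t_e^2\,W(M\setminus\{e\})=\eta_{\bv}-\E\frac{\|\nabla\Phi\|^2}{\Phi}\le4W,
\]
which is~\eqref{eq:g2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:himats}]
Put $V\triangleq b\|\Sigma_\cH\|+\tr\Sigma_\cH$. By Lemma~\ref{lem:gauss}, Lemma~\ref{lem:main} applies with $A=4V$ and $B=1$. The error is at most $\sqrt{V/s}+4\sqrt{V/s}$, which proves item~2. Item~1 follows from Section~\ref{sec:himats} and the arguments given for \mats.

For item~3, the $m(n-b)$ copies of the honest inputs have mean $\bmu_\cH$ and covariance $\Sigma_\cH$. Item~2, applied to $mn$ inputs with parameter $mb$, bounds the squared error by $25(b\|\Sigma_\cH\|+\tr\Sigma_\cH/m)/s$. The rank of $\Sigma_\cH$ is at most $\min\{d,n\}\le mb$, so $\tr\Sigma_\cH/m\le b\|\Sigma_\cH\|$. The denominator is nonzero when the $n$ inputs are distinct. The degree is at most $2mb+1$, and $mb\le\min\{d,n\}+b-1$.
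\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
We exhibit a large subsample with small covariance and an accurate mean, and apply Theorem~\ref{thm:himats} to it. This type of reduction is due to~\cite{dl,dkp,hlz}, and the truncation follows~\cite{lm21}. We give the details because we also need to control the trace. The subsample appears only in the analysis.

\begin{proof}
Let $\bY_1,\dots,\bY_n$ be the uncorrupted samples minus $\bmu$. If $\Sigma=0$, the claim follows directly from Theorem~\ref{thm:himats}. Otherwise set
\[
\rho^2\triangleq\|\Sigma\|+\tr\Sigma/k,\qquad\tau^2\triangleq n\rho^2/k.
\]
Then $n\|\Sigma\|\le k\tau^2$ and $n\tr\Sigma\le k^2\tau^2$.

\emph{Step 1: Three events.}
Let $\varphi(t)\triangleq\max\{-\tau,\min\{t,\tau\}\}$, so that $|\varphi(t)-t|\le t^2/\tau$. Both $\psi=\varphi$ and $\psi=\varphi^2/(2\tau)$ satisfy the hypotheses of~\eqref{eq:tal}, and both have $n|\E\psi(\langle\bv,\bY_1\rangle)|\le n\|\Sigma\|/\tau\le k\tau$. Hence there is an absolute integer $c_1\ge1$ such that, with probability at least $1-2e^{-k}$, all unit vectors $\bv$ satisfy
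\begin{align}
\Big|\sum_i\varphi(\langle\bv,\bY_i\rangle)\Big|&\le c_1k\tau,\label{eq:e1}\\
\sum_i\min\{\langle\bv,\bY_i\rangle^2,\tau^2\}&\le c_1k\tau^2.\label{eq:e2}
\end{align}
The variables $\xi_i\triangleq\min\{\|\bY_i\|^2/(k\tau^2),1\}$ lie in $[0,1]$ and have $\sum_i\E\xi_i\le k$. Thus $\E\exp(\sum_i\xi_i)\le e^{2k}$, and with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:e3}
\sum_i\xi_i\le3k.
\end{equation}
All three events hold with probability at least $1-\delta$. We assume them from now on.

\emph{Step 2: A subsample.}
Let $X$ be positive semidefinite with trace $1$. Put $u_i\triangleq\bY_i^TX\bY_i$ and let $\bm g\sim N(0,X)$. A standard Gaussian exceeds $1$ in absolute value with probability more than $1/4$. Together with~\eqref{eq:e2}, this gives
\begin{align*}
\sum_i\min\{u_i,\tau^2\}&\le4\,\E_{\bm g}\sum_i\min\{\langle\bm g,\bY_i\rangle^2,\tau^2\}\\
&\le4\,\E_{\bm g}(1+\|\bm g\|^2)\,c_1k\tau^2=8c_1k\tau^2.
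\end{align*}
So the indicator vector $\bm w$ of $\{i:u_i\le\tau^2\}$ lies in the convex set
\[
\mathcal W\triangleq\Big\{\bm w\in[0,1]^n:\sum_i(1-w_i)\le8c_1k\Big\}
\]
and has $\sum_iw_iu_i\le8c_1k\tau^2$. This sum is bilinear in $\bm w$ and $X$. By the minimax theorem, a single $\bm w\in\mathcal W$ satisfies $\|\sum_iw_i\bY_i\bY_i^T\|\le8c_1k\tau^2$.

Let $\cS\triangleq\{i:w_i\ge1/2,\ \xi_i<1\}$ and $c_0\triangleq16c_1+3$. Using~\eqref{eq:e3}, we obtain $|\cS|\ge n-c_0k$ and
\begin{equation}\label{eq:S}
\Big\|\sum_{i\in\cS}\bY_i\bY_i^T\Big\|\le c_0n\rho^2,\qquad\sum_{i\in\cS}\|\bY_i\|^2\le3kn\rho^2.
\end{equation}
By~\eqref{eq:e1} and~\eqref{eq:S}, every unit vector $\bv$ satisfies
\begin{align*}
\Big|\sum_{i\in\cS}\langle\bv,\bY_i\rangle\Big|&\le c_1k\tau+c_0k\tau+\frac1\tau\sum_{i\in\cS}\langle\bv,\bY_i\rangle^2\\
&\le3c_0k\tau=3c_0\rho\sqrt{nk}.
\end{align*}

\emph{Step 3: Corruption.}
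Whatever the adversary does, $\cS$ contains a set $\cH$ of $n-b$ unchanged samples. As $n-b>n/2$, \eqref{eq:S} gives $\|\Sigma_\cH\|\le2c_0\rho^2$ and $\tr\Sigma_\cH\le6k\rho^2\le6b\rho^2$. Theorem~\ref{thm:himats} then yields
\[
\|\bnu-\bmu_\cH\|^2\le25(2c_0+6)\,b\rho^2/s.
\]
Since $|\cS\setminus\cH|\le b$, Cauchy--Schwarz and~\eqref{eq:S} give $\|\sum_{i\in\cS\setminus\cH}\bY_i\|\le\rho\sqrt{c_0nb}$. Hence $\|\bmu_\cH-\bmu\|\le8c_0\rho\sqrt{b/n}$, and the triangle inequality proves the bound. For the last claim of the theorem, use $b\le(c_0+1)k$ and $s\ge n/3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Write the first output coordinate as $P/Q$ in lowest terms. Cancelling common factors does not increase the degrees. Let $\mu_{\cH,1}$ be the first coordinate of $\bmu_\cH$. By~\eqref{eq:res},
\begin{equation}\label{eq:mult}
|P-\mu_{\cH,1}Q|\le K\diam_\cH\,|Q|
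\end{equation}
holds on a dense subset of $\Omega^n$, and by continuity on all of $\Omega^n$.

\emph{Step 1: The denominator has constant sign.}
By~\eqref{eq:mult}, every zero of $Q$ in $\Omega^n$ is a zero of $P$. Suppose that $Q$ takes opposite signs at two points of the convex set $\Omega^n$. Choose linear coordinates in which the segment between them is parallel to the last axis. All nearby parallel segments then contain a common zero of $P$ and $Q$. Since $P$ and $Q$ are coprime, Gauss's lemma and B\'ezout's identity give polynomials $P'$ and $Q'$ such that $P'P+Q'Q$ is a nonzero polynomial that does not involve the last coordinate. This polynomial vanishes on an open set, a contradiction. So we may assume $Q\ge0$ on $\Omega^n$.

\emph{Step 2: Expansion around agreement.}
Substitute $\bx_i=\bc+\by_i$, and regard $Q$ and $F\triangleq P-c^{(1)}Q$ as polynomials in $\bc$ and $\by=(\by_1,\dots,\by_n)$. The superscript $(1)$ denotes the first coordinate. Let $Q_l$ and $F_l$ be the parts that are homogeneous of degree $l$ in $\by$, and let $r$ be the least index with $Q_r\not\equiv0$. For $\bc\in\Omega$ and small $\by$, \eqref{eq:mult} gives
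\[
|F|\le(2K+1)\max_{i\in\cH}\|\by_i\|\cdot Q.
\]
Replace $\by$ by $\varepsilon\by$ and let $\varepsilon\downarrow0$. It follows that $F_l\equiv0$ for $l\le r$, and that for all $\bc\in\Omega$, all $\by$ and all $\cH$,
\begin{equation}\label{eq:init}
Q_r\ge0,\qquad|F_{r+1}|\le(2K+1)\max_{i\in\cH}\|\by_i\|\cdot Q_r.
\end{equation}
Let $\partial\triangleq\sum_i\partial/\partial y_i^{(1)}$. By the chain rule, $Q=\partial F-\partial F/\partial c^{(1)}$. Comparing the parts of degree $r$ in $\by$ and using $F_r\equiv0$, we obtain
\begin{equation}\label{eq:der}
Q_r=\partial F_{r+1}.
\end{equation}

\emph{Step 3: Counting users in a monomial.}
Fix $\bc\in\Omega$ such that $Q_r$ is a nonzero polynomial in $\by$. By~\eqref{eq:init}, $F_{r+1}$ vanishes whenever $n-b$ of the vectors $\by_i$ are zero. So each of its monomials contains variables of at least $b+1$ users. By~\eqref{eq:der}, each monomial of $Q_r$ contains variables of at least $b$ users.

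The lexicographically leading monomial of a nonnegative polynomial has only even exponents, cf.~\cite{reznick}. Indeed, the degree in the first variable is even, the corresponding leading coefficient is again nonnegative, and one continues by induction. Applied to $Q_r$, this gives $r\ge2b$. By~\eqref{eq:der}, $F_{r+1}$ is nonzero, so
\[
\max\{\deg P,\deg Q\}\ge\deg(P-c^{(1)}Q)\ge r+1\ge2b+1.
\]
Finally, \mats has degree at most $2b+1$ and is $b$-resilient by item~2 of Theorem~\ref{thm:mats}. So the bound is attained.
\end{proof}

\begin{remark}
For fixed $n$, $b$, $d$, $K$ and $\Omega$, the bound persists if a sufficiently small additive error $\zeta>0$ is allowed in~\eqref{eq:res}. Otherwise, take rules of degree at most $2b$ with $\zeta\to0$, scale the coefficient vector of each pair $(P,Q)$ to unit length, and pass to a convergent subsequence. The limit satisfies~\eqref{eq:mult}, and its denominator is nonzero because $Q\equiv0$ would force $P\equiv0$. This contradicts the proof above.
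\end{remark}

\end{document}
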